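# Returning Paths in Homotopy Methods for the Discretized Gross–Pitaevskii Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Huo proposed homotopies with random tridiagonal or pentadiagonal matrices for computing excited states of the finite difference Gross–Pitaevskii equation on an $m\times n$ grid, $m\ge n$. We determine how few of the $mn$ paths can reach the target problem. If the start matrix has simple spectrum and negative edge entries, at least two paths arrive, and at least three if $mn$ is odd. These bounds are attained on an open set of pentadiagonal matrices, for every potential and every nonzero coupling, under an explicit fine-mesh condition. All other paths return to the start problem. For even $mn$, only a positive vector and a checkerboard vector are then computed. The same holds for tridiagonal matrices if $n$ is even, and for odd $n$ we obtain at most $m+2$ arrivals. We also construct mesh-dependent potentials for which about $mn/6$ of the lowest excited paths return, for every sufficiently small random matrix and every coupling above a prescribed positive threshold.

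**Key Words** eigenvector-dependent nonlinear eigenvalue problem, Gross–Pitaevskii equation, homotopy continuation, double eigenvalue

**Subject Classification (AMS):** 65H17, 65H20, 65N25

## 1 Introduction

This paper studies what homotopy continuation can guarantee for the stationary Gross–Pitaevskii equation
$$-\tfrac12\Delta\phi+V\phi+\beta\phi^3=\lambda\phi\ \text{ in }\Omega,\qquad \phi|_{\partial\Omega}=0,\qquad \int_\Omega\phi^2=1,\tag{1.1}$$
where $\Omega$ is a rectangle. The five-point scheme on an $m\times n$ grid gives a nonlinear eigenvalue problem of size $N=mn$. By the Lusternik–Schnirelmann theorem it has at least $N$ real eigenvectors, counted up to sign.

Excited states are often computed by continuing eigenvectors of a linear problem. Bao and Tang [2] continued in $\beta$, and Wang [10] developed a systematic continuation in $\lambda$. By Rabinowitz's theorem [8], a branch leaving a simple eigenvalue either is unbounded or meets another eigenvalue. In one dimension, counting nodes excludes the second possibility; see Achilleos et al. [1] for the lattice equation.

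Zhang and Huo [11] add a sparse random matrix to the linear problem and remove it while the nonlinearity is switched on. They prove that the resulting paths are regular and bounded with probability one. They also observe numerically, in one and two dimensions, that the paths preserve the order of the eigenvalues. However, a regular bounded path can end at a second solution of the start problem. To our knowledge, the number of paths that can be lost in this way has not been determined.

We show that nearly all of them can be lost. Assume $\beta\ne0$ and the mesh condition (2.3), which holds for any fixed problem with bounded potential on all sufficiently fine meshes of bounded aspect ratio.

- For the pentadiagonal homotopy, the least number of arriving paths over admissible matrices is exactly 2 for even $N$ and exactly 3 for odd $N$ (Theorems 2.2 and 3.8).
- For the tridiagonal homotopy, it is exactly 2 for even $n$, and at most $m+2$ for odd $n$ (Theorem 3.7).

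These bounds hold on open sets of matrices, so they cannot be avoided by discarding a null set. They apply to the two-dimensional test problem of [11]. A returning path links eigenvalues of different ranks, so order preservation also fails in two dimensions. Finally, Theorem 3.9 shows that keeping the random matrix small, as suggested in [11], is not a general remedy: for suitable grid potentials, about a sixth of the paths return for every small matrix.

Several ingredients are classical. Bauer, Keller and Reiss [3] showed that splitting a multiple eigenvalue produces secondary bifurcations. Loops in nonlinear two-level systems are studied by Liu et al. [7], and our reduced energy (3.2) has the form of the Stoner–Wohlfarth energy [9]. We control multiplicities by a transversality condition of Arnold type, and we imitate a small graph inside a larger operator. Both ideas follow Colin de Verdière [4, 5]. The new part is a start matrix in which almost the entire spectrum is double and every pair can be made to turn back at once.

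Section 2 sets up the homotopies and finds the paths that always arrive. Section 3 constructs the returning paths. Section 4 applies the results to the test problem of [11], and Section 5 concludes.

## 2 The discretized problem and its homotopies

### 2.1 Finite difference discretization

Let $G=\{1,\dots,m\}\times\{1,\dots,n\}$, $m\ge n\ge2$, be the grid graph with mesh sizes $h_1,h_2$. Put
$$\kappa_1=\frac1{2h_1^2},\qquad \kappa_2=\frac1{2h_2^2},\qquad g=\frac{\beta}{h_1h_2}.$$
The symmetric matrix $D$ has entry $-\kappa_1$ on the *horizontal* edges $(i,j)\sim(i+1,j)$ and entry $-\kappa_2$ on the *vertical* edges $(i,j)\sim(i,j+1)$. Its diagonal entries are $2\kappa_1+2\kappa_2+V_{ij}$, and its other entries vanish. After the grid function is multiplied by $\sqrt{h_1h_2}$, the discretization of (1.1) reads
$$Dx+gx^3=\lambda x,\qquad |x|=1.\tag{2.1}$$
Powers of vectors are taken entrywise, and $\sum x^4$ denotes the sum of the entries of $x^4$. The homotopy of [11] is
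$$(1-t)Ax+Dx+tgx^3=\lambda x,\qquad |x|=1,\qquad 0\le t\le1.\tag{2.2}$$

In the *tridiagonal* version, $A$ belongs to the space $\mathcal A_3$ of symmetric matrices supported on the diagonal and the vertical edges. In the *pentadiagonal* version it belongs to the space $\mathcal A_5$, in which all edges are allowed.

We call $A\in\mathcal A_5$ *admissible* if $D+A$ has simple eigenvalues and a negative entry on every edge. These are the properties sought in [11, §3.2], where the positive orthant of parameters is also discarded. Adding a multiple of $I$ to $A$ only shifts $\lambda$, so the open sets of Theorems 3.7 and 3.8 can be moved out of that orthant.

Let $\kappa_-$ and $\kappa_+$ be the smaller and the larger of $\kappa_1,\kappa_2$, and let $\omega=\max V_{ij}-\min V_{ij}$. Our mesh condition is
$$2\omega+\frac{|g|+8\kappa_+}{n-1}<2\kappa_-.\tag{2.3}$$
It forces $n\ge6$. For a fixed problem with bounded $V$ and $h_1\asymp h_2\asymp h$, the left side is $O(h^{-1})$, while the right side is of order $h^{-2}$.

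### 2.2 Existence of arriving paths

In (2.2), $\lambda$ is determined by $(x,t)$. We identify $x$ with $-x$ and regard the solution set as a compact subset $Z$ of $\mathbb{RP}^{N-1}\times[0,1]$.

**Definition 2.1.** Suppose $D+A$ has simple eigenvalues $\lambda_1<\dots<\lambda_N$, with unit eigenvectors $x_1,\dots,x_N$. *Path $k$* is the component of $Z$ containing $(x_k,0)$. It *arrives* if it meets $t=1$, and $\nu(A)$ is the number of indices $k$ whose paths arrive. Two paths are *joined* if their starting points are the ends of a compact arc in $Z$ that otherwise lies in $0<t<1$ and along which the Jacobian of (2.2) has full rank.

Such an arc is a whole component of $Z$, so joined paths do not arrive. It meets $t=0$ transversally because the eigenvalues are simple. By the implicit function theorem, joined paths remain joined under small changes of the matrices. When $0$ is a regular value of the homotopy for $t<1$, arrival means exactly that the curve traced from $(x_k,0)$ tends to $t=1$.

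A *checkerboard vector* is one whose entries have strictly opposite signs at the two ends of every edge.

**Theorem 2.2.** *Let $A$ be admissible. Then path 1 arrives and consists of positive vectors, path $N$ arrives and consists of checkerboard vectors, and $\nu(A)\equiv N\pmod 2$. In particular, $\nu(A)\ge2$, and $\nu(A)\ge3$ if $N$ is odd.*

*Proof.* The set $Z$ is the zero set of a family of gradient vector fields on a closed manifold. It is semialgebraic, so it has finitely many components. Each zero at $t=0$ has index $\pm1$. By homotopy invariance of the index, a component that misses $t=1$ contains an even number of starting points. This proves the congruence.

Every edge entry of $(1-t)A+D$ is negative. If a nonnegative solution vanishes at a point, the equation at that point forces it to vanish at all neighbours, and hence everywhere. This is impossible, so the positive solutions form an open and closed subset of $Z$. By the Perron–Frobenius theorem this subset contains exactly one starting point, namely $x_1$. Therefore path 1 arrives. Changing signs on one colour class of $G$ gives the same argument for path $N$. ∎

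**Remark 2.3.** In one dimension, $x$ is an eigenvector of the irreducible tridiagonal matrix $(1-t)A+D+tg\operatorname{diag}(x^2)$. That matrix has simple spectrum, so the rank of $\lambda$ in its spectrum is constant along a path. Each path therefore contains one starting point, and all paths arrive.

## 3 Returning paths

### 3.1 Splitting a double eigenvalue

For symmetric matrices $B$ and $C$, consider
$$Bx+s(Cx+gx^3)=\mu x,\qquad |x|=1,\qquad s\ge0.\tag{3.1}$$
Its solutions are the critical points on the sphere of
$$F=\tfrac12x^TBx+sE(x),\qquad E(x)=\tfrac12x^TCx+\tfrac g4\textstyle\sum x^4.$$
For $t<1$, equation (2.2) is the case $B=D+A$, $C=D$, $s=t/(1-t)$. We use the word "joined" for (3.1) in the same sense as before. Multiplying $B$ by a positive number only rescales $s$ and $\mu$.

**Definition 3.1.** A plane in $\mathbb R^N$ is *monotone* if it has an orthonormal basis $u,v$ such that
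$$\frac{d}{d\varphi}E(u\cos\varphi+v\sin\varphi)<0\qquad\text{for }0\le\varphi\le\pi/2.$$

This is an open condition on the plane. For any orthonormal pair $u,v$, put $z=u+\mathrm iv$ and
$$p=z^TCz+\tfrac g2\textstyle\sum|z|^2z^2,\qquad q=\tfrac g2\sum z^4,\qquad \Phi=\operatorname{Im}(p^2\bar q),$$
where the modulus inside the sum is entrywise. Since $u\cos\varphi+v\sin\varphi=\operatorname{Re}(e^{-\mathrm i\varphi}z)$, expansion gives
$$4E(u\cos\varphi+v\sin\varphi)=\text{const}+\operatorname{Re}(pe^{-2\mathrm i\varphi})+\tfrac14\operatorname{Re}(qe^{-4\mathrm i\varphi}).\tag{3.2}$$

**Lemma 3.2.** *If $|p|\ge|q|$ and $\Phi\ne0$, then the plane spanned by $u,v$ is monotone.*

*Proof.* Multiplying $z$ by a phase, or conjugating it, preserves the plane and the hypotheses. We may therefore assume that $p>0$ and $q=|q|e^{-\mathrm i\chi}$ with $0<\chi<\pi$. Put $\psi=2\varphi$. The negative of the $\psi$-derivative of (3.2) is
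$$p\sin\psi+\tfrac12|q|\sin(2\psi+\chi)=\tfrac12|q|\sin\chi+\big(p+|q|\cos(\psi+\chi)\big)\sin\psi,$$
which is positive on $[0,\pi]$. ∎

**Lemma 3.3.** *Let $\mu_1,\dots,\mu_r$ be distinct eigenvalues of a symmetric matrix $B_0$, each of multiplicity exactly two and with a monotone eigenplane. Let $z_k=u_k+\mathrm iv_k$ be formed from orthonormal bases of these planes. Let $\mathcal X$ be a space of real symmetric matrices such that*
$$S:\mathcal X\to\mathbb C^r,\qquad S(X)=(z_k^TXz_k)_{k=1}^r,$$
*is onto. Fix $X_*\in\ker S$ and $s_0>0$. Then for small $\varepsilon>0$ there are matrices*
$$B(\varepsilon)=B_0+\varepsilon X_*+O(\varepsilon^2)\in B_0+\mathcal X$$
*for which each $\mu_k$ splits into two simple eigenvalues whose paths in (3.1) are joined within $s<s_0$.*

*Proof.* The hypotheses on $S$ and $X_*$ do not depend on the bases, so we choose the bases as in Definition 3.1. For $B$ near $B_0$, extend them to smooth orthonormal bases $u_k(B),v_k(B)$ of the corresponding invariant planes $P_k(B)$. Define
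$$\Delta_k(B)=z_k(B)^TBz_k(B)=u_k^TBu_k-v_k^TBv_k+2\mathrm i\,u_k^TBv_k.\tag{3.3}$$
We have $z_k(B)^Tz_k(B)=0$ and $(B_0-\mu_kI)z_k(B_0)=0$. Hence the differential of $(\Delta_k)_k$ at $B_0$, restricted to $\mathcal X$, is $S$.

By the implicit function theorem, the equations
$$\Delta_k(B_0+\varepsilon X_*+Y)=-\varepsilon^2,\qquad k=1,\dots,r,$$
have a smooth solution $Y=O(\varepsilon^2)$ in a complement of $\ker S$. This defines $B=B(\varepsilon)$. Fix $k$ and drop it from the notation. Then $u$ and $v$ are eigenvectors of $B$, with eigenvalues $\mu'$ and $\mu'+\varepsilon^2$, say.

Use the coordinates
$$x=\sqrt{1-|y|^2}\,(u\cos\varphi+v\sin\varphi)+y,\qquad y\perp P(B),$$
with $\varphi$ in an interval slightly larger than $[0,\pi/2]$. Then
$$F=\tfrac12(1-|y|^2)(\mu'+\varepsilon^2\sin^2\varphi)+\tfrac12y^TBy+sE(x).$$
We solve $F_y=0$, $F_\varphi=0$ for $(y,s)$, allowing $s$ to have either sign. At $\varepsilon=0$, the point $(y,s)=(0,0)$ is a solution for every $\varphi$. The Jacobian with respect to $(y,s)$ there is
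$$\begin{pmatrix}(B_0-\mu I)|_{P^\perp}&*\\0&\partial_\varphi E\end{pmatrix},$$
which is invertible. For small $\varepsilon$, the solutions with $(y,s)$ in a fixed neighbourhood of zero therefore form a regular graph $(y(\varphi),s(\varphi))$. This graph tends to zero with $\varepsilon$.

For $\varepsilon>0$, we have $s(\varphi)=0$ exactly at the eigenvectors $u$ and $v$, that is, at $\varphi=0$ and $\varphi=\pi/2$. Differentiating $F_\varphi=0$ at these points gives
$$s'(0)=-\frac{\varepsilon^2}{\partial_\varphi E|_{\varphi=0}}>0,\qquad s'(\pi/2)=\frac{\varepsilon^2}{\partial_\varphi E|_{\varphi=\pi/2}}<0.$$
Thus the part of the graph in $s\ge0$ is an arc from $u$ to $v$. ∎

### 3.2 Ladders with double spectrum

In Subsections 3.2–3.4 we take $C=D$ and assume $\beta\ne0$ and (2.3).

A *ladder* of length $\ell$ is an $\ell\times2$ or $2\times\ell$ rectangle of grid points. It has two *rails* and $\ell$ *rungs*, and vectors on it belong to $\mathbb R^\ell\otimes\mathbb R^2$. We call it *long* if $\ell\ge n-1$, or if $\ell$ is odd and $\ell\ge(n-1)/2$. A long ladder has $\ell\ge3$.

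Let $J$ be the adjacency matrix of a path with $\ell$ points, and put
$$T_a=-J-a\,e_1e_1^T-a^{-1}e_\ell e_\ell^T.$$
This is the operator $f\mapsto-f(j-1)-f(j+1)$ with the boundary conditions $f(0)=af(1)$ and $f(\ell+1)=a^{-1}f(\ell)$. Its spectrum is familiar from the reflecting random walk [6, Ch. XVI]. Substitution shows that $(a^{-j})_j$ is an eigenvector with eigenvalue $-(a+a^{-1})$. It also shows that
$$\sin j\theta_k-a\sin(j-1)\theta_k,\qquad \theta_k=k\pi/\ell,\quad 1\le k<\ell,$$
is an eigenvector with eigenvalue $-2\cos\theta_k$. These last eigenvalues do not depend on $a$.

For $(a,\alpha)\in\mathcal P=(0,\infty)\times(0,\pi/2)$, define
$$\Lambda(a,\alpha)=T_a\otimes cc^T+T_{-1}\otimes dd^T,\qquad c=\binom{\cos\alpha}{\sin\alpha},\quad d=\binom{-\sin\alpha}{\cos\alpha}.$$
Its off-diagonal entries are $-1$ on the rail edges, negative on the two end rungs, and zero elsewhere. Its spectrum is as follows.

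- The smallest eigenvalue is $-(a+a^{-1})$, with positive unit eigenvector $b\propto(a^{-j})_j\otimes c$.
- The largest eigenvalue is $2$, with checkerboard unit eigenvector $w\propto((-1)^j)_j\otimes d$.
- Every other eigenvalue $-2\cos\theta_k$ is double.

An orthonormal basis of the $k$th eigenplane is $u_k=f_k\otimes c$, $v_k=\tilde f_k\otimes d$. Here, with $\xi_j=j-\frac12$,
$$f_k(j)=\sqrt{2/\ell}\,\cos(\theta_k\xi_j-\gamma_k),\qquad \tilde f_k(j)=\sqrt{2/\ell}\,\sin(\theta_k\xi_j),$$
$$\gamma_k=\arctan\Big(\frac{1-a}{1+a}\cot\frac{\theta_k}2\Big).$$
At $a=1$ we have $\gamma_k=0$ and $\partial_a\gamma_k\ne0$. We will use the identities
$$\ell f_k\tilde f_k=\sin(2\theta_k\xi-\gamma_k)+\sin\gamma_k,\qquad \ell(f_k^2-\tilde f_k^2)=2\cos\gamma_k\cos(2\theta_k\xi-\gamma_k).\tag{3.4}$$
In particular, $f_k^T\tilde f_k=\sin\gamma_k$.

**Lemma 3.4.** *If $a\ne1$, the map $X\mapsto(z_k^TXz_k)_{k=1}^{\ell-1}$ sends the real diagonal matrices on the ladder onto $\mathbb C^{\ell-1}$.*

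*Proof.* We first show that each of the families
$$\{\cos(2\theta_k\xi-\gamma_k)\}_{k=1}^{\ell-1},\qquad\{\sin(2\theta_k\xi-\gamma_k)\}_{k=1}^{\ell-1}$$
is a basis of the vectors in $\mathbb R^\ell$ with mean zero. The $k$th member has discrete Fourier frequencies $\pm k$ modulo $\ell$, so we need only compare $k$ with $\ell-k$.

The members with index $\ell-k$ equal $-\cos(2\theta_k\xi+\gamma_{\ell-k})$ and $\sin(2\theta_k\xi+\gamma_{\ell-k})$. All the $\gamma_k$ have the sign of $1-a$, so $0<|\gamma_k+\gamma_{\ell-k}|<\pi$. This gives independence when $k\ne\ell/2$. When $k=\ell/2$, the members are $\sin\gamma_k\sin\pi\xi$ and $\cos\gamma_k\sin\pi\xi$, which are nonzero.

Now take
$$X=\operatorname{diag}(\eta)\otimes I+\operatorname{diag}(\eta')\otimes\operatorname{diag}(1,-1),$$
where $\eta$ and $\eta'$ have mean zero. Then
$$\operatorname{Im}z_k^TXz_k=-2\sin2\alpha\textstyle\sum\eta'f_k\tilde f_k,$$
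$$\operatorname{Re}z_k^TXz_k=\textstyle\sum\eta(f_k^2-\tilde f_k^2)+\cos2\alpha\sum\eta'(f_k^2+\tilde f_k^2).$$
By (3.4), we can prescribe all the imaginary parts using $\eta'$, and then all the real parts using $\eta$. ∎

**Lemma 3.5.** *Extend $u_k,v_k$ by zero from a long ladder to $G$. The associated quantities satisfy $|p|>|q|$ at $(a,\alpha)=(1,\pi/4)$, and the real analytic function $\Phi$ is not identically zero on $\mathcal P$.*

*Proof.* Drop the index $k$. Let $-\kappa_\parallel$ and $-\kappa_\perp$ be the entries of $D$ on the rails and on the rungs. At $a=1$,
$$\sum_{j<\ell}\big(f(j)f(j+1)-\tilde f(j)\tilde f(j+1)\big)=\frac2\ell\sum_{j<\ell}\cos2\theta j=-\frac2\ell.$$
Hence
$$\operatorname{Re}z^TDz=-2\kappa_\perp\sin2\alpha+4\kappa_\parallel/\ell+\textstyle\sum V(u^2-v^2),$$
and so
$$|z^TDz|\ge2\kappa_-\sin2\alpha-4\kappa_+/\ell-\omega\qquad\text{at }a=1.\tag{3.5}$$
By (2.3), the right side exceeds $|g|/(n-1)$ at $\alpha=\pi/4$.

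*Case 1: $\theta\ne\pi/2$.* On each rail, $x=u\cos\varphi+v\sin\varphi$ is a sinusoid of frequency $\theta$, and
$$\textstyle\sum_{j=1}^\ell e^{2\mathrm i\theta j}=\sum_{j=1}^\ell e^{4\mathrm i\theta j}=0.$$
Let $\rho_1,\rho_2$ be the sums of $x^2$ over the two rails, so that $\rho_1+\rho_2=1$. Then
$$\textstyle\sum x^4=\dfrac3{2\ell}(\rho_1^2+\rho_2^2)=\dfrac3{4\ell}\big(1+(\rho_1-\rho_2)^2\big).$$
Moreover,
$$\rho_1-\rho_2=\operatorname{Re}(\delta e^{-2\mathrm i\varphi}),\qquad \delta=\cos2\alpha-\mathrm i\sin2\alpha\sin\gamma.$$
Comparison with (3.2) gives
$$p=z^TDz,\qquad q=\frac{3g}{2\ell}\,\delta^2.$$
At $(1,\pi/4)$ we have $q=0$ and $p\ne0$, and the map $(a,\alpha)\mapsto\delta$ is a local diffeomorphism. We can therefore approach this point along a curve on which $q\ne0$ has any prescribed argument. Hence $\Phi\not\equiv0$.

*Case 2: $\theta=\pi/2$.* Now $\ell$ is even, so $\ell\ge n-1$. On each rung, $\sqrt\ell\,z=\pm(\sigma c+\mathrm id)$, where $\sigma$ takes each of the values $\sin\gamma\pm\cos\gamma$ on half of the rungs. The fourth powers of the two entries of $\sigma c+\mathrm id$ add up to
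$$\tfrac18\big[(\sigma-1)^4e^{4\mathrm i\alpha}+6(\sigma^2-1)^2+(\sigma+1)^4e^{-4\mathrm i\alpha}\big].$$
It follows that
$$q=\frac g\ell\big(\cos4\alpha-2\mathrm i\gamma\sin4\alpha+O(\gamma^2)\big).$$

At $a=1$ the entries of $z$ on the ladder have equal modulus, and $z^Tz=0$. Thus $p=z^TDz$ there. At $(1,\pi/4)$ this gives $|p|>|g|/(n-1)\ge|q|$.

At $(1,\pi/8)$, the function $q$ vanishes and its differential is onto $\mathbb C$. Also $p\ne0$ at that point by (3.5), since (2.3) gives $4\kappa_+/\ell+\omega<\kappa_-$. Therefore $d\Phi=\operatorname{Im}(p^2\,d\bar q)\ne0$ there. ∎

Each ladder still has two simple eigenvalues. We pair the largest eigenvalue of one ladder with the smallest eigenvalue of the next.

A *chain* is a sequence of disjoint long ladders $R_1,\dots,R_r$ with the following property: for each $i<r$ there are at least two edges between $R_i$ and $R_{i+1}$, and all of them end on one rail of $R_{i+1}$. We call them *contact edges*. Since ladders are rectangles, these edges are parallel and consecutive.

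**Lemma 3.6.** *Suppose a chain covers all of $G$ except a horizontal segment of $\rho\ge0$ points. Then there is a matrix $B\in\mathcal A_5$ with simple spectrum and negative edge entries for which $N-\rho-2$ paths of (3.1) are joined in pairs. Its entries on all rail edges and all edges of the segment equal $-1$.*

*Proof.* Let $B_0$ be block diagonal, with the block
$$\Lambda(a,\alpha)+i\,(2+a+a^{-1})I$$
on $R_i$. On the segment, take minus its adjacency matrix plus a multiple of $I$ large enough to place its eigenvalues above all the others. These $\rho$ eigenvalues are simple.

The largest eigenvalue on $R_i$ equals the smallest on $R_{i+1}$. Thus $B_0$ has $\rho+2$ simple eigenvalues, and all its other eigenvalues are double. Its eigenplanes are the planes inside the ladders and the *junction planes*, for which $z=w_i+\mathrm ib_{i+1}$. Here $w_i$ and $b_i$ are the vectors $w$ and $b$ on $R_i$.

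(1) *The eigenplanes can all be made monotone.* At a junction, write $w=w_i$ and $b=b_{i+1}$. Their supports are disjoint, so
$$q=\tfrac g2\big(\textstyle\sum w^4+\sum b^4\big),$$
$$p=w^TDw-b^TDb+\tfrac g2\big(\textstyle\sum w^4-\sum b^4\big)+2\mathrm i\,w^TDb.$$
At $(1,\pi/4)$, each of $w,b$ has constant modulus on its ladder. Both sums of fourth powers are then at most $1/(n-1)$. The edges contribute at least $2\kappa_-$ to $w^TDw$ and at most $-2\kappa_-$ to $b^TDb$. Therefore
$$\operatorname{Re}p-|q|\ge4\kappa_--\omega-\frac{|g|}{n-1}>0.$$

For fixed $\alpha$, the vector $w$ does not depend on $a$. Up to a nonzero factor, $w^TDb$ is therefore a sum of distinct powers of $a$ with nonzero coefficients, one for each contact edge. Hence the analytic function $\Phi=2q\operatorname{Re}p\operatorname{Im}p$ is not identically zero.

By this and Lemma 3.5, we can fix $(a,\alpha)$ near $(1,\pi/4)$, with $a\ne1$, so that $|p|>|q|$ and $\Phi\ne0$ for every eigenplane. All the eigenplanes are then monotone by Lemma 3.2.

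(2) *The map $S$ is onto.* Let $\mathcal X$ consist of the symmetric matrices supported on the diagonal and on the edges where $B_0$ vanishes. The value of $S$ at a junction is
$$w_i^TXw_i-b_{i+1}^TXb_{i+1}+2\mathrm i\,w_i^TXb_{i+1}.$$
By Lemma 3.4, a diagonal matrix gives any prescribed values on the planes inside the ladders. Adding a multiple of the identity on each ladder preserves these values and adjusts the real parts at all junctions. Finally, an entry on a contact edge changes only the imaginary part at its own junction.

(3) *The missing edge entries can be made negative.* Along the contact edges between $R_i$ and $R_{i+1}$, the vector $w_i$ alternates in sign and $b_{i+1}$ is positive. We can thus give $X_*$ negative entries on these edges with $w_i^TX_*b_{i+1}=0$. Give it the entry $-1$ on every other edge where $B_0$ vanishes. Then choose its diagonal as in (2), so that $S(X_*)=0$.

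Lemma 3.3 now applies. For small $\varepsilon>0$, the matrix $B=B_0+\varepsilon X_*+O(\varepsilon^2)$ has all the required properties. ∎

### 3.3 The tridiagonal homotopy

**Theorem 3.7.** *Assume $\beta\ne0$ and (2.3). There is a nonempty open set of admissible matrices $A\in\mathcal A_3$ on which*

(i) *if $n$ is even, $\nu(A)=2$, and paths $2k$ and $2k+1$ are joined for $1\le k<N/2$;*

(ii) *if $n$ is odd, $\nu(A)\le m+2$.*

*Proof.* The ladders $\{1,\dots,m\}\times\{2i-1,2i\}$, $1\le i\le n/2$, form a chain. It leaves $\rho=0$ points uncovered if $n$ is even and $\rho=m$ points if $n$ is odd. The matrix $B$ of Lemma 3.6 has entry $-1$ on every horizontal edge. Hence $A=\kappa_1B-D$ is an admissible element of $\mathcal A_3$, and $N-\rho-2$ of its paths are joined in pairs. Both properties persist near $A$. Theorem 2.2 gives equality in (i). ∎

### 3.4 The pentadiagonal homotopy

**Theorem 3.8.** *Assume $\beta\ne0$ and (2.3). The minimum of $\nu(A)$ over admissible $A\in\mathcal A_5$ is $2$ if $N$ is even and $3$ if $N$ is odd. It is attained on a nonempty open set, on which all the other paths are joined in pairs.*

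*Proof.* The lower bound is Theorem 2.2. For the upper bound, apply Lemma 3.6 and take $A=B-D$. It suffices to find a chain with $\rho=0$ for even $N$ and with $\rho=1$ for odd $N$.

If $n$ is even, use the chain above. If $m$ is even, use vertical ladders of length $n$.

If both are odd, put $m'=2\lfloor(m-1)/4\rfloor$ and $n'=2\lfloor(n-1)/4\rfloor$. Divide $G\setminus\{(m'+1,n'+1)\}$ into four rectangles, and cut them into ladders in the following order.

| Rectangle | Ladders | Length | Order |
|---|---|---|---|
| $[1,m'+1]\times[1,n']$ | horizontal | $m'+1$ | bottom to top |
| $[m'+2,m]\times[1,n'+1]$ | vertical | $n'+1$ | left to right |
| $[m'+1,m]\times[n'+2,n]$ | horizontal | $m-m'$ | bottom to top |
| $[1,m']\times[n'+1,n]$ | vertical | $n-n'$ | right to left |

All the lengths are odd and at least $(n-1)/2$. In each of the first three rectangles, an end rung of the last ladder lies against a rail of the first ladder of the next rectangle. The ladders therefore form a chain. ∎

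### 3.5 Small random matrices

So far the target problem was prescribed and $A$ was chosen. We now choose the potential so that every small $A$ fails. No mesh condition is needed.

**Theorem 3.9.** *Let $L=2M+1\ge3$ and $\beta_0>0$, and suppose that $G$ has an induced cycle with at least $3L$ points. There are a potential $V\ge0$ on $G$ and a number $\delta_0>0$ with the following property. For every $\beta\ge\beta_0$ and every symmetric $A$ with $\|A\|<\delta_0$, paths $2k$ and $2k+1$ of (2.2) are joined for $k=1,\dots,M$.*

*Proof.* (1) *Wells.* Cut the cycle into paths $W_j$, $j\in\mathbb Z/L\mathbb Z$, each with at least two points, so that a single point $o_j$ separates $W_j$ from $W_{j+1}$. We call the $W_j$ wells. No edge of $G$ joins two different wells.

Put
$$Q_j=\frac34+\frac1{4L}\sum_{k=1}^M\sin\frac{2\pi kj}L\in\Big(\frac12,1\Big).$$
Choose a unit vector $\psi_j$ that is positive on $W_j$, zero elsewhere, and satisfies $\sum\psi_j^4=Q_j$. Let $\Psi$ be the matrix with columns $\psi_j$.

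With $\zeta=e^{2\pi\mathrm i/L}$, we have $\sum_jQ_j\zeta^{kj}=\pm\mathrm i/8$ whenever $L\nmid k$. Consider (3.1) with $C=0$ and with $g$ replaced by 1. Define
$$z_k=\sqrt{2/L}\,\textstyle\sum_j\zeta^{kj}\psi_j,\qquad k=1,\dots,M.$$
Since $L$ is odd, it divides neither $2k$ nor $4k$. Each of $p$ and $q$ therefore equals $\pm\mathrm i/(4L^2)$. By Lemma 3.2, the $M$ corresponding planes are monotone.

(2) *The effective matrix.* Let $D'$ be the off-diagonal part of $D$. The vector $r_j=\Psi^TD'e_{o_j}$ has exactly two nonzero entries, in positions $j$ and $j+1$. Both are negative; let $c_j>0$ be their product.

For $\tau>0$ and $\eta\in\mathbb R^L$, let $D(\tau,\eta)$ have off-diagonal part $D'$ and diagonal entries
$$-\frac{(D'\psi_j)(y)}{\psi_j(y)}+\tau\eta_j\ \text{ at }y\in W_j,\qquad \frac{c_j}\tau\ \text{ at }o_j,\qquad \frac1{\tau^2}\ \text{ elsewhere}.$$
Listing the wells first, write
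$$D(\tau,\eta)+I=\begin{pmatrix}P+\tau\hat\eta&K\\K^T&\Theta^{-1}+R\end{pmatrix}.$$
Here $P,K,R$ are constant, $\hat\eta$ is diagonal with value $\eta_j$ on $W_j$, and $\Theta$ is diagonal with entries $\tau/c_j$ and $\tau^2$. By Perron–Frobenius, the smallest eigenvalue of $P$ is 1, and its eigenspace is spanned by the $\psi_j$.

We have $(\Theta^{-1}+R)^{-1}=(I+\Theta R)^{-1}\Theta$. Block inversion therefore shows that $T=(D(\tau,\eta)+I)^{-1}$ extends analytically to $\tau=0$, where it equals $P^{-1}\oplus0$. It is positive definite for small $\tau>0$, and its upper left block is
$$\big(P+\tau\hat\eta-K\Theta K^T+O(\tau^2)\big)^{-1}.$$

Choose a smooth orthonormal frame $U(\tau,\eta)$ for the invariant subspace of the $L$ largest eigenvalues of $T$, with $U(0,\eta)=\Psi$. Then $U^TTU=I-\tau H(\tau,\eta)$, where $H$ is smooth and
$$H(0,\eta)=\operatorname{diag}(\eta)-\sum_jc_j^{-1}r_jr_j^T.$$
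For small $\tau>0$, the frame $U$ maps the eigenspaces of $H$, in increasing order, to those of the $L$ smallest eigenvalues of $D(\tau,\eta)$.

(3) *Exact double eigenvalues.* Choose $\eta^0$ so that $H(0,\eta^0)$ has zero diagonal. This matrix is minus the adjacency matrix of the $L$-cycle. Its smallest eigenvalue is simple. Its other eigenvalues are double, with complex eigenvectors $(\zeta^{kj})_j$.

Apply (3.3) to $H$. The differential of $(\Delta_k)_k$ with respect to $\eta$ is
$$\dot\eta\mapsto\Big(\frac2L\sum_j\dot\eta_j\zeta^{2kj}\Big)_{k=1}^M.\tag{3.6}$$
It is onto $\mathbb C^M$, because the numbers $\pm2k$ run through the nonzero residues modulo $L$. The implicit function theorem gives $\eta(\tau)\to\eta^0$ for which all $M$ eigenvalues remain double.

Hence eigenvalues $2k$ and $2k+1$ of $B_0=D(\tau,\eta(\tau))$ coincide for $k\le M$. As $\tau\to0$, their eigenplanes tend to the planes of step (1). For small $\tau$ they are therefore monotone. By (3.6) and continuity, $S$ is onto on the diagonal matrices.

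(4) *The paths.* Apply Lemma 3.3 with the diagonal matrices as $\mathcal X$, with $X_*=0$, and with $s_0=\beta_0/(h_1h_2)$. Perturb the diagonal of the resulting matrix slightly to make its whole spectrum simple. Then add a multiple of $I$ to make its potential nonnegative, and call the result $D$. The required paths of $Dx+sx^3=\mu x$ are joined within $s<s_0$.

With $s=tg$, equation (2.2) becomes
$$(D+A)x+s\big(-g^{-1}Ax+x^3\big)=\lambda x.$$
For small $\|A\|$ this is a small perturbation, uniformly in $g\ge s_0$. The arcs persist within $s<s_0$, and hence within $t<1$. ∎

**Remark 3.10.** For $n\ge3$, every odd $L$ with $3\le L\le(m-2)n/6$ is allowed. The points with both coordinates odd form a coarse grid, which has a Hamiltonian cycle after at most one boundary column is deleted. Inserting the midpoints of its edges gives an induced cycle of $G$ with at least $(m-2)n/2$ points.

The case $A=0$ is ordinary continuation in $\beta$. With $y=\sqrt s\,x$, it says that the branches of $Dy+y^3=\lambda y$ leaving $\lambda_2,\dots,\lambda_L$ are all bounded, and so realize the second alternative of [8].

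## 4 Application to the test problem

The two-dimensional experiment of [11] uses $\Omega=[0,1]^2$, $V=\frac12(x_1^2+x_2^2)$ and $\beta=20$. On an $n\times n$ grid,
$$\kappa_\pm=\tfrac12(n+1)^2,\qquad g=20(n+1)^2,\qquad\omega<1.$$
Condition (2.3) then follows from
$$\frac2{(n+1)^2}+\frac{24}{n-1}<1,$$
which holds for all $n\ge26$.

On the $29\times29$ grid used in [11], there is thus an open set of pentadiagonal matrices for which exactly 3 of the 841 paths arrive. There is also an open set of tridiagonal matrices for which at most 31 arrive.

For every even $n\ge26$, both homotopies have an open set on which exactly two paths arrive. One ends at the positive ground state. The other ends at a checkerboard vector, whose eigenvalue satisfies
$$\lambda\ge x^TDx>2(n+1)^2.$$
This eigenvalue diverges under mesh refinement. For these matrices the method therefore approximates no fixed excited state of (1.1).

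## 5 Conclusion

In two dimensions, regularity and boundedness of the homotopy paths do not ensure that excited states are found. For $\beta\ne0$ and under (2.3), the two or three arrivals forced by sign patterns and parity are all that the pentadiagonal homotopy can guarantee. The same is true of the tridiagonal homotopy when $n$ is even. The failures have positive probability under every distribution with a positive density on the admissible matrices.

We have not estimated that probability, and the results do not describe a typical random matrix. The potentials of Theorem 3.9 depend on the mesh. For the tridiagonal homotopy with odd $n$, the exact minimum, which lies between 2 and $m+2$, remains open.
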